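# Van Hove singularities of the uni-modular ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uni-modular ensemble consists of $N\times N$ Hermitian matrices with zero diagonal and independent uniform phases above it. Joyner, Smilansky and Weidenmüller computed $1/N$ corrections to its moments and sought a Hermite expansion of its mean spectral density, modelled on the exact results for the Gaussian unitary ensemble (GUE). We prove lower bounds that limit how far such exact results carry over. Fix $\delta>0$, let $N$ be large, and let $k$ be an integer with $\delta\sqrt N\le k\le N$ and $|k-2\sqrt N|\ge\delta\sqrt N$. We find the exact Sobolev regularity of the mean density on the interval $(k-2,k-1)$ and show that it has at least $2^{ck}$ singular points there, where $c>0$ is absolute. Consequently, for large $N$, every linear recurrence with polynomial coefficients for the even moments has order at least $2^{cN}$. For the GUE, order two suffices.

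## 1. Introduction

This article concerns the mean spectral density of the uni-modular ensemble (UME) at finite dimension $N\ge3$. A member of the ensemble is a Hermitian matrix $\mathcal M$ with entries

$$M_{aa}=0,\qquad M_{ab}=e^{i\phi_{ab}},\qquad \phi_{ba}=-\phi_{ab},$$

where the phases $\Phi=\{\phi_{ab}\}_{a<b}$ are independent and uniform. With angular brackets for the ensemble average, the mean density $\rho$ is defined by $\int f\rho=N^{-1}\langle\operatorname{Tr}f(\mathcal M)\rangle$. It is even and supported in $[-(N-1),N-1]$. For large $N$ nearly all its mass lies in the bulk $[-2\sqrt N,2\sqrt N]$.

Joyner, Smilansky and Weidenmüller [1] compared the UME with the GUE beyond leading order. They obtained corrections to the moments by counting non-backtracking walks, and they report an unsuccessful attempt to expand $\rho$ in Hermite polynomials. For the GUE both problems have short exact solutions. We show that the UME has no solutions of the same kind, because $\rho$ has a very large number of singular points.

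The rest of this section recalls earlier work and states the results. In Section 2 we express the leading singularity at a given energy as a sum over matrices with entries $\pm1$. In Section 3 we construct exponentially many energies at which all terms of that sum share a Morse index. In Section 4 we control the remaining signs and complete the proof.

### 1.1 Exact results and van Hove singularities

The mean density of the GUE is a Gaussian times a polynomial. Its even moments obey the Harer–Zagier recurrence [2], which has order two for every $N$, and Ledoux [3] found a recurrence of order four for the orthogonal ensemble. The moments of the UME are constant terms of traces of powers of a matrix of Laurent polynomials. By a theorem of Lipshitz [4], they too obey some recurrence with polynomial coefficients for each fixed $N$. The question is how long it must be.

The function $\rho$ is also the density of states of a crystal, the maximal abelian cover of the complete graph. Critical points of the eigenvalues, as functions of $\Phi$, are therefore expected to produce van Hove singularities [5]. Such singularities and the associated differential equations have been worked out for many individual lattices [6,7]. Atoms in the density of states of maximal abelian covers are studied in [8].

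The closest earlier work concerns the critical points themselves. Berkolaiko [9] and Colin de Verdière [10] identified the Morse index at a real matrix with the nodal surplus of the eigenvector. Alon and Goresky [11] showed that an eigenvector with a vanishing entry gives a critical manifold related to a planar linkage (see also [12]). These results supply candidates for singular points. However, different critical points can have the same energy, and their contributions can cancel. Degenerate eigenvalues must also be controlled. We know of no earlier lower bound, growing with $N$, for the number of singularities that survive.

### 1.2 Mean spectral density of the UME

A *Seidel matrix* is a real symmetric matrix with zero diagonal and all other entries $\pm1$. Let $\mathcal E_N$ be the set of eigenvalues of Seidel matrices of order at most $N$. We write $H^s$ for the $L^2$ Sobolev space and put

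$$I_k=(k-2,k-1),\qquad \gamma_k=\tfrac14(k-1)(k-2)+N-k .$$

**Theorem 1.**

(i) *The density $\rho$ is $C^\infty$ outside $\mathcal E_N$, a set of at most $2^{N^2/2}$ points.*

(ii) *If $9\le k\le N$, then $\rho\in H^s_{\rm loc}(I_k)$ for every $s<\gamma_k-\frac12$.*

(iii) *There is an absolute constant $c>0$ with the following property. Let $0<\delta<1$ and $N\ge N_0(\delta)$, and let the integer $k$ satisfy*

$$\delta\sqrt N\le k\le(2-\delta)\sqrt N\qquad\text{or}\qquad(2+\delta)\sqrt N\le k\le N .$$

*Then $I_k$ contains at least $2^{ck}$ points in no neighbourhood of which $\rho$ belongs to $H^{\gamma_k-1/2}$.*

In particular, for each fixed open interval $I\subset(-2,2)$ and large $N$, a piecewise smooth formula for $\rho$ on $\sqrt N I$ needs at least $2^{c_I\sqrt N}$ pieces, with $c_I>0$. On the whole line it needs at least $2^{cN}$. We do not try to optimise $c$, and our value is very small.

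### 1.3 Moments of the UME

Let $\mathcal Y$ be the magnetic non-backtracking matrix of [1, Section 3.1]. Its mean traces count closed non-backtracking walks that cross each edge equally often in both directions. By the Bass identity given there, its eigenvalues are $\pm1$ together with the roots $\eta$ of $\eta^2-\lambda\eta+N-2=0$, where $\lambda$ runs over the spectrum of $\mathcal M$.

**Theorem 2.** *Fix a sufficiently large $N$. Let $a_j=\langle\operatorname{Tr}\mathcal M^{2j}\rangle$ or $a_j=\langle\operatorname{Tr}\mathcal Y^{2j}\rangle$. Suppose that*

$$P_0(j)a_j+P_1(j)a_{j+1}+\dots+P_r(j)a_{j+r}=0$$

*for all large $j$, where the $P_i$ are complex polynomials of any degrees, not all zero. Then $r\ge2^{cN}$.*

*Proof, given Theorem 1.* Write $a_j=\int s^j\,d\nu(s)$, where $\nu$ is the mean counting measure of the squared eigenvalues. Outside the disc $|s|\le N-2$, the measure $\nu$ is carried by the positive axis. There it is the image of part of $2N\rho$ under an analytic diffeomorphism. By Theorem 1(iii) with $k=N$, it has at least $2^{cN}$ singular points outside the disc.

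Let $\mathcal G(z)=\int(z-s)^{-1}d\nu(s)$, which equals $\sum_ja_jz^{-j-1}$ for large $z$. The recurrence says that $\sum_iP_i(-z\partial_z-1)\,[z^i\mathcal G(z)]$ is a Laurent polynomial. This is a linear differential equation of order $D=\max_i\deg P_i$. Its leading coefficient is $(-z)^D\sum_ic_iz^i$, where $c_i$ is the coefficient of $j^D$ in $P_i$, and so has at most $r$ non-zero roots.

At any other point $s>N-2$, the function $\mathcal G$ continues analytically across the axis from both sides. By Stieltjes inversion, $\nu$ has an analytic density near $s$. Hence $r\ge2^{cN}$. ∎

## 2. Stationary-phase approach

In this section $N$ is fixed, and constants may depend on it.

### 2.1 An exact representation

Let $\Delta=\{x\in[0,1]^N:\sum x_a=1\}$, with measure $dx=dx_1\cdots dx_{N-1}$. Let $\chi(z)=\det(z-\mathcal M)$. For distinct eigenvalues $\lambda_j$, the Hermite–Genocchi formula [13] reads

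$$\sum_j\frac{g(\lambda_j)}{\chi'(\lambda_j)}=\int_\Delta g^{(N-1)}\Big(\sum_jx_j\lambda_j\Big)dx .$$

If $u$ is a uniform unit vector in $\mathbb C^N$, its squared moduli in any orthonormal basis are uniform on $\Delta$. Taking $g=f\chi'$ therefore gives

$$\operatorname{Tr}f(\mathcal M)=\frac1{(N-1)!}\,\mathbb E_u\,(f\chi')^{(N-1)}(u^*\mathcal Mu).\tag{1}$$

By continuity this also holds for degenerate spectra. Formula (1) is a relative of the superintegral in [1, Section 2]. It replaces the eigenvalues by the single smooth function $u^*\mathcal Mu$.

*Proof of Theorem 1(i).* At a critical point of $(u,\Phi)\mapsto u^*\mathcal Mu$ with value $\lambda$, we have $\mathcal Mu=\lambda u$, and every $\bar u_aM_{ab}u_b$ is real. Conjugate by a diagonal unitary matrix to make $u$ non-negative. The block of $\mathcal M$ on the support of $u$ is then a Seidel matrix, so $\lambda\in\mathcal E_N$.

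Take $f(z)=\psi(z)e^{itz}$ in (1), with $\psi\in C_c^\infty(\mathbb R\setminus\mathcal E_N)$, and average over $\Phi$. The phase has no critical point on the support of the integrand, so $\int f\rho$ decays faster than any power of $t$. This proves smoothness outside $\mathcal E_N$. There are no atoms, because $\chi(\lambda)$ is a non-zero trigonometric polynomial in $\Phi$ for each $\lambda$: the term of a cycle of length $N$ cannot cancel.

Finally, conjugation by signs makes the first row of a Seidel matrix non-negative. Hence $|\mathcal E_N|\le\sum_{\ell\le N}\ell\,2^{(\ell-1)(\ell-2)/2}\le2^{N^2/2}$. ∎

Conjugation by a diagonal unitary matrix preserves both $\chi$ and the law of $\mathcal M$. Using this gauge invariance to remove the phases of $u$, we obtain

$$N\int f\rho=\int_\Delta\big\langle(f\chi')^{(N-1)}(h)\big\rangle\,dx,\qquad h=2\sum_{a<b}\sqrt{x_ax_b}\,\cos\phi_{ab}.\tag{2}$$

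### 2.2 The leading singularity

Let $9\le k\le N$, $n=N-k$ and $\lambda\in I_k$. A Seidel matrix $S$ of order $k$ or $k+1$ has $\operatorname{Tr}S^2\le k(k+1)<2\lambda^2$. If $\lambda$ is an eigenvalue of such a matrix, it is therefore simple and is the largest one.

Let $\mathcal S_k(\lambda)$ be the set of Seidel matrices $S$ of order $k$ with $Su=\lambda u$ for a unit vector $u$ whose entries are all positive. Let $m(S)$ be the number of pairs $a<b$ with $S_{ab}=-1$. For a trigonometric polynomial $G(\Phi)$, define

$$\mathcal L_S(G)=\int_{(0,\infty)^n}\Big\langle G\,\exp\Big(2i\sum_{v>k}r_v\sum_{a\le k}u_a\cos\phi_{va}\Big)\Big\rangle_S\ \prod_{v>k}2r_v\,dr_v .\tag{3}$$

Here $\langle\cdot\rangle_S$ is the average with the upper left block of $\mathcal M$ frozen at $S$. The integral converges because

$$\langle e^{ij\phi+is\cos\phi}\rangle=i^jJ_j(s),\qquad|J_j(s)|\le C_j(1+|s|)^{-1/2},\tag{4}$$

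where $J_j$ is the Bessel function.

**Proposition 3.** *Let $9\le k\le N$ and $\lambda\in I_k$. There are constants $\varkappa\ne0$ and $c_S>0$ such that, for smooth $\psi$ supported close enough to $\lambda$ and $t\to+\infty$,*

$$\int\psi(z)e^{itz}\rho(z)\,dz=t^{-\gamma_k}e^{it\lambda}\Big(\varkappa\,\psi(\lambda)\sum_{S\in\mathcal S_k(\lambda)}c_S\,i^{m(S)}\mathcal L_S(\chi'(\lambda))+o(1)\Big).\tag{5}$$

Theorem 1(ii) follows at once. By a partition of unity and complex conjugation, the Fourier transform of $\psi\rho$ is $O(|t|^{-\gamma_k})$ for every $\psi\in C_c^\infty(I_k)$.

We use the stationary-phase theorem in the following form [14, Theorems 7.7.1 and 7.7.5]. Let $f_0$ be a real smooth function of $d$ variables whose critical points in a compact set are non-degenerate, and let $a$ be supported in that set. Then $|\int ae^{itf}|\le Ct^{-d/2}\|a\|_{C^j}$ for some $j$, uniformly for real $f$ in a $C^\infty$ neighbourhood of $f_0$. For $f=f_0$, each critical point contributes the leading term

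$$(2\pi/t)^{d/2}\,|\det f_0''|^{-1/2}\,e^{i\pi\operatorname{sgn}f_0''/4}\,a\,e^{itf_0}.$$

*Proof.* **Reduction.** Choose a smooth $\psi_1$ that equals one near $\lambda$ and is supported in a subinterval of $I_k$ meeting $\mathcal E_N$ at most in $\lambda$. We require $\operatorname{supp}\psi$ to lie in the interior of $\{\psi_1=1\}$.

By Leibniz's rule, (2) with $f=\psi e^{itz}$ is a finite sum of terms $(it)^j\mathcal I(t)$ with $j\le N-1$, where

$$\mathcal I(t)=\int_\Delta\big\langle G(\Phi)\,g(h)\,e^{ith}\big\rangle\,dx .$$

Here $G$ is a trigonometric monomial and $\operatorname{supp}g\subset\operatorname{supp}\psi$. For $j=N-1$, the products $G\,g(h)$ add up to $\psi(h)\chi'(h)$. Put

$$d_\ell=\tbinom\ell2+\ell-1,\qquad\Gamma_\ell=\tfrac12d_\ell+2(N-\ell),$$

so that $\Gamma_k=\gamma_k+N-1$ and $\Gamma_{k+1}>\Gamma_k$. It suffices to prove

$$\mathcal I(t)=t^{-\Gamma_k}e^{it\lambda}\Big(g(\lambda)\sum_{|K|=k}\ \sum_{S\in\mathcal S_k(\lambda)}c_S\,e^{i\pi(2m(S)-d_k)/4}\mathcal L_{S,K}(G)+o(1)\Big).\tag{6}$$

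In this formula $\mathcal L_{S,K}$ is (3) with the index set $K$ in place of $\{1,\dots,k\}$. By symmetry, $\mathcal L_{S,K}(\chi'(\lambda))$ does not depend on $K$.

**Localisation.** We have $|h|\le(\sum_a\sqrt{x_a})^2-1$. The integrand of $\mathcal I$ thus vanishes unless $x$ lies in the compact set where this bound is at least $\min\operatorname{supp}\psi>k-2$. By Cauchy–Schwarz, every point of that set has at least $k$ non-zero coordinates. We can therefore cover it by finitely many sets

$$\{x:\ x_a>c_0\ (a\in K),\quad x_v<\eta\ (v\notin K)\},\qquad\ell=|K|\ge k,$$

with each $\eta$ as small as we wish in terms of the corresponding $c_0>0$.

Fix one member $\kappa$ of a smooth partition of unity subordinate to this cover. Put $\sigma=\sum_{v\notin K}x_v$, write $x_a=(1-\sigma)y_a$ for $a\in K$, and let

$$h_K=2\sum_{a<b,\ a,b\in K}\sqrt{y_ay_b}\,\cos\phi_{ab}.$$

Then $h=h_K+O(\sqrt\eta)$. If $\ell\le k+1$, we insert the factor $\Psi=\psi_1(h_K)$, which does not change the integral. Otherwise we put $\Psi=1$. Writing $g(z)=\int\hat g(s)e^{isz}ds$, the corresponding piece of $\mathcal I(t)$ becomes

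$$\int\hat g(s)\,\mathcal J(t+s)\,ds,\qquad\mathcal J(t)=\int_\Delta\kappa(x)\big\langle G\,\Psi\,e^{ith}\big\rangle\,dx .$$

The function $\mathcal J$ is bounded and $\hat g$ decays rapidly. An estimate $\mathcal J(t)=t^{-\Gamma_k}e^{it\lambda}(A+o(1))$ therefore passes to this piece with $A$ replaced by $g(\lambda)A$.

**The case $\ell\ge k+2$.** Integrating all the phases by (4) gives

$$|\mathcal J(t)|\le Ct^{-\ell(\ell-1)/4}\Big(\int_0^\infty(1+t\sqrt s)^{-\ell/2}ds\Big)^{N-\ell}\le C't^{-\ell(\ell-1)/4-2(N-\ell)} .$$

The rate of decay increases with $\ell$. At $\ell=k+2$ it equals $\Gamma_k+k/2-3>\Gamma_k$, so these pieces are negligible.

**The cases $\ell=k$ and $\ell=k+1$.** The function $h_K$ depends on $d_\ell$ variables. At a critical point in the support of $\Psi$, the phases inside $K$ are $0$ or $\pi$. They define a Seidel matrix $S$ with eigenvalue $\lambda$ and positive eigenvector $u_a=\sqrt{y_a}$.

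The Hessian at this point is block diagonal. The block of the phases is diagonal, with entries $-2u_au_bS_{ab}$. The block of $y$ is negative definite, since $\lambda$ is the simple largest eigenvalue. The point is thus non-degenerate, with signature $2m(S)-d_\ell$.

Now put $x_v=r_v^2/t^2$ for $v\notin K$, so that

$$dx=t^{-2(N-\ell)}(1-\sigma)^{\ell-1}\,dy\prod_v2r_v\,dr_v .$$

Integrate by (4) every phase with an index outside $K$. This gives Bessel functions with arguments $2r_v\sqrt{(1-\sigma)y_a}$ and $2r_vr_w/t$. Those of the second type are bounded and independent of $y$. For those of the first type, the large-argument expansion gives

$$J_j(s)=e^{is}b_+(s)+e^{-is}b_-(s),\qquad|(s\partial_s)^pb_\pm(s)|\le C_{j,p}(1+s)^{-1/2}\quad(s\ge0,\ p\ge0).$$

Absorb the factors $e^{\pm is}$ into the phase, which becomes $t$ times

$$(1-\sigma)h_K+\sum_{a\in K,\,v\notin K}\pm2\sqrt{(1-\sigma)y_ax_v}.$$

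For small $\eta$ this function is $C^\infty$-close to $h_K$. At fixed $r$, the integral over $y$ and the phases inside $K$ is therefore at most

$$Ct^{-d_\ell/2}\prod_v(1+r_v)^{-\ell/2},$$

with $C$ independent of $r$. This bound is integrable against $\prod_vr_v\,dr_v$. Hence $\mathcal J(t)=O(t^{-\Gamma_\ell})$, which disposes of $\ell=k+1$.

For $\ell=k$, the same bound allows us to pass to the limit at fixed $r$. Then $t\sigma\to0$ and $r_vr_w/t\to0$. Keep the Bessel functions in the amplitude and apply stationary phase to $h_K$ with parameter $t(1-\sigma)$. This yields the terms of (6) belonging to $K$. Each carries the value of $\kappa$ at its critical point, and $c_S>0$ is the Hessian factor.

At a point whose support is exactly $K$, only members of the partition with that same $K$ can be non-zero. Their values add up to one, and (6) follows. ∎

### 2.3 The amplitudes

For $S\in\mathcal S_k(\lambda)$, put

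$$p_S=\int_0^\infty2r\prod_{a\le k}J_0(2ru_a)\,dr .$$

When $p_S\ne0$, define a real symmetric matrix $\Sigma$ by $\Sigma_{aa}=1$ and

$$\Sigma_{ab}=-\frac1{p_S}\int_0^\infty2r\,J_1(2ru_a)J_1(2ru_b)\prod_{a'\ne a,b}J_0(2ru_{a'})\,dr\qquad(a\ne b).\tag{7}$$

Then $\Sigma u=0$. Indeed, $p_S(\Sigma u)_a$ is the integral over $(0,\infty)$ of the derivative of $rJ_1(2ru_a)\prod_{b\ne a}J_0(2ru_b)$, a function that vanishes at both ends. Both $S$ and $\Sigma$ thus preserve $u^\perp$, and we can define

$$Q_S(\zeta)=\det\big((\lambda-S-\zeta\Sigma)|_{u^\perp}\big).$$

Let $\mathrm{He}_n$ be the monic Hermite polynomials, with $\sum_n\mathrm{He}_n(z)\zeta^n/n!=e^{z\zeta-\zeta^2/2}$.

**Lemma 4.** *If $p_S\neq0$, then $\mathcal L_S(\chi'(\lambda))=p_S^nD_S$, where $D_S=\big(Q_S(\partial)\mathrm{He}_n\big)(\lambda)$.*

*Proof.* We combine the matching expansion of Godsil and Gutman [15] with the rank-one averaging of Marcus, Spielman and Srivastava [16].

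Expand $\chi(z)$ over permutations and average the phases $\phi_{vw}$ with $v,w>k$. An entry $M_{vw}$ survives only as part of a transposition, which has weight $-1$. We obtain a signed sum over matchings of $\{k+1,\dots,N\}$. A matching with unmatched set $V$ contributes

$$z^{|V|}\det\Big(z-S-z^{-1}\sum_{v\in V}c_v^*c_v\Big),\qquad c_v=(M_{v1},\dots,M_{vk}).$$

The rest of (3) acts on each row $c_v$ separately. By (4), it sends $1$ to $p_S$ and $c_v^*c_v$ to $p_S\Sigma$. Since $\det(Z-z^{-1}c^*c)=\det Z-z^{-1}c\,(\operatorname{adj}Z)\,c^*$, it sends this determinant to

$$p_S\,(1+z^{-1}\partial_\zeta)\det(Z-\zeta\Sigma)\big|_{\zeta=0}.$$

Apply this to each $v\in V$. Each matched index contributes a further factor $p_S$. The signed sum of $z^{|V|}$ over matchings is $\mathrm{He}_n(z)$, so

$$\mathcal L_S(\chi(z))=p_S^n\,\mathrm{He}_n(z+\partial_\zeta)\det(z-S-\zeta\Sigma)\big|_{\zeta=0}.$$

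The determinant is $z-\lambda$ times the determinant on $u^\perp$. Differentiating at $z=\lambda$ leaves $p_S^n\,\mathrm{He}_n(\lambda+\partial_\zeta)Q_S(\zeta)|_{\zeta=0}$. By Taylor's formula this is $p_S^nD_S$. ∎

## 3. Graph-theoretical construction

### 3.1 Background and definitions

A Seidel matrix of order $k$ can be written as $S=B-I$, with $B=\mathbf 1\mathbf 1^T-2A$. Here $\mathbf 1$ is the all-ones vector and $A$ is the adjacency matrix of a graph with $m=m(S)$ edges. Since $B$ has entries $\pm1$, we have $\operatorname{Tr}B^2=k^2$.

Suppose that the degrees are at most $d$ and that $Bu=\xi u$ with $\xi>2d$. Then $(\xi+2A)u=(\mathbf 1^Tu)\mathbf 1$, and the Neumann series gives

$$u\propto\sum_{j\ge0}\xi^{-j}(-2A)^j\mathbf 1,\qquad\xi=k+\sum_{j\ge1}v_j\,\xi^{-j}.\tag{8}$$

The integers $v_j=\mathbf 1^T(-2A)^j\mathbf 1$ satisfy $v_1=-4m$ and $|v_j|\le4m(2d)^{j-1}$.

Fix a small absolute constant $\epsilon>0$ and let $k$ be large. Let $L$ be the power of two with $\epsilon k/2<L\le\epsilon k$. A *word* is a sequence $\omega=(\omega_1,\dots,\omega_L)$ with $\omega_1=2$ and $\omega_i\in\{1,3\}$ for $i\ge2$. Its *head* is $(\omega_2,\dots,\omega_{L/2})$, and its *tail* is the part after the head.

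To each word we assign the graph on $k$ vertices with the following three parts.

- A *chain* of $L$ classes. The $i$th class has $8\omega_i$ mutually non-adjacent vertices, and consecutive classes are completely joined.
- A clique on $q\in\{2,3\}$ vertices, with $q$ chosen so that $k-q$ is odd.
- A set of $k_0=k-q-8\sum_i\omega_i$ isolated vertices. Note that $k_0$ is odd.

This graph has degrees at most $48$ and $m\le600\epsilon k$ edges. Let $\lambda_\omega$ be the largest eigenvalue of its Seidel matrix.

**Proposition 5.** *If $\epsilon$ is small enough and $k$ is large, the following hold with absolute constants.*

(a) *We have $\lambda_\omega\in I_k$. The set $\mathcal S_k(\lambda_\omega)$ is non-empty, and $m(S)$ is constant on it. For each of its members, $u_a=k^{-1/2}(1+O(1/k))$, and $S+I$ has norm at most $192$ on $u^\perp$.*

(b) *For a fixed tail, each value of $\lambda_\omega$ arises from $O(1)$ heads.*

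(c) *For each integer $0\le j<L/16$ there are two tails such that, for every head, the two resulting words satisfy $\lambda_{\omega'}-\lambda_\omega=2^{14}jk^{-2}+O(k^{-2})$.*

The proof occupies the next three subsections. The main step is to show that nearly all non-zero eigenvalues of $B$ are algebraic conjugates of $\xi=\lambda_\omega+1$. Any integer matrix with eigenvalue $\xi$ must then share them.

### 3.2 The conjugates of the largest eigenvalue

The vectors that are constant on each chain class, on the clique and on the isolated vertices form a $B$-invariant space of dimension $L+2$. On its orthogonal complement, $B$ has the eigenvalue $2$ with multiplicity $q-1$, and all its other eigenvalues are zero.

In particular $\xi^2<\operatorname{Tr}B^2=k^2$. Testing $B$ on $\mathbf 1$ gives

$$k-1<k-4m/k\le\xi<k .\tag{9}$$

By interlacing, all other eigenvalues of $B$ lie in $[-96,96]$.

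Let $\Omega$ be the $L\times L$ matrix with $\Omega_{ij}=\omega_j$ for $|i-j|=1$ and zeros elsewhere, and let $\varphi(y)=\det(y-\Omega)$. On the invariant space, the characteristic polynomial of $B$ is

$$F_0(z)=z(z+2q-2)\det(z+16\Omega)\Big(1-\frac{k_0}z-\frac q{z+2q-2}-8\,\omega^T(z+16\Omega)^{-1}\mathbf 1\Big).$$

Substitute $z=-16y$ and divide by $2(q-1)(-16)^L$. With $q'=8/(q-1)\in\{4,8\}$ and $W(y)=\omega^T\operatorname{adj}(y-\Omega)\mathbf 1$, we obtain the integer polynomial

$$F(y)=\big[qq'y-(16y+k_0)(1-q'y)\big]\varphi(y)-8y(1-q'y)W(y).$$

It satisfies

$$F\equiv-k_0\,\varphi\pmod4.\tag{10}$$

Write $\tilde T_i(y)=2T_i(y/2)$ and $\tilde U_i(y)=U_i(y/2)$ for the rescaled Chebyshev polynomials. For $\omega=(2,1,\dots,1)$, the three-term recurrence for the determinant gives $\varphi=\tilde T_L$. Since $\tilde T_{2i}=\tilde T_i^2-2$ and $L$ is a power of two, $\varphi\equiv y^L\pmod2$ for this word, and hence for every word. Also $\varphi(0)=\pm\prod_i\omega_i\equiv2\pmod4$. By (10),

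$$F\equiv y^L\pmod2,\qquad F(0)\equiv2\pmod4 .$$

We now use Eisenstein's argument. Each irreducible factor of $F$ in $\mathbb Z[y]$ reduces modulo $2$ to a power of $y$, and exactly one has an even constant term. That factor must reduce to $y^L$. Thus $F_0$ has an irreducible factor of degree at least $L$.

We claim that $\xi$ is a root of this factor. If not, then by (9) it is a quadratic algebraic integer, with a conjugate $\xi^*\in[-96,96]$. The integer $l=\xi+\xi^*-k$ has $|l|\le97$, and $(\xi-k)(\xi-l)=kl-\xi\xi^*$ is an integer. By (8),

$$(\xi-k)(\xi-l)=v_1+\sum_{j\ge1}w_j\,\xi^{-j},\qquad w_j=v_{j+1}-lv_j\in\mathbb Z .$$

For $i=0,1,2,3$, the sum $\sum_{j\ge1}w_{j+i}\,\xi^{-j}$ is $O(\epsilon)$, so it has modulus less than one. For $i=0$ it is an integer and therefore vanishes. Multiplying by $\xi$ three times, we find in turn $w_1=w_2=w_3=0$. Hence

$$\|(2A+l)\,2A\mathbf 1\|^2=v_4-2lv_3+l^2v_2=w_3-lw_2=0 .$$

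So the degree vector $A\mathbf 1$ is an eigenvector of $A$. On the clique its eigenvalue is $q-1\le2$. At a chain vertex of smallest degree its eigenvalue is at least $8$. This contradiction proves the claim.

Remove one copy of each conjugate of $\xi$, including $\xi$ itself, from the spectrum of $B$. At most four non-zero eigenvalues remain, all in $[-96,96]$. Therefore

$$k^2-\sum_{\xi^*\text{ conjugate to }\xi}(\xi^*)^2\le192^2 .\tag{11}$$

### 3.3 Matrices with the same eigenvalue

We prove (a). By (9), $\lambda_\omega\in I_k$. By (8), the top eigenvector of $B$ is positive, so $\mathcal S_k(\lambda_\omega)$ is non-empty.

Let $S'$ be any member of this set, with positive unit eigenvector $u$, and put $B'=S'+I$. Every conjugate of $\xi$ is an eigenvalue of $B'$. By (11) and $\operatorname{Tr}B'^2=k^2$, the remaining eigenvalues have modulus at most $192$. Using also (9), we see that $R=B'-\xi uu^T$ satisfies

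$$\|R\|\le192,\qquad\|R\|_F^2=k^2-\xi^2\le8m,$$

where $\|\cdot\|_F$ is the Frobenius norm.

Because $u$ is positive, $R_{ab}<-1$ whenever $S'_{ab}=-1$. The graph of $S'$ thus has degrees at most $192^2$ and at most $4m$ edges. We may therefore apply (8) to $B'$, and we find

$$u_a=k^{-1/2}(1+O(1/k)),\qquad\xi(k-\xi)=4m(S')+O(\epsilon).$$

For small $\epsilon$, it follows that $m(S')$ is the integer nearest to $\xi(k-\xi)/4$, whichever $S'$ we took.

### 3.4 Counting and shifting the eigenvalues

We prove (b). The polynomial $F_0$ is the minimal polynomial of $\xi$ times a monic integer polynomial of degree at most two with roots in $[-96,96]$. So $\xi$ determines $F_0$ up to $O(1)$ choices. Since $k_0\equiv k-q\pmod8$, relation (10) shows that $F_0$ determines $\varphi$ modulo $4$.

The polynomial $\varphi$ is affine in each $\omega_i$, with integer coefficients. Expanding about $(2,1,\dots,1)$ gives

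$$\varphi\equiv\tilde T_L+\sum_{i\ge2}(\omega_i-1)\big(\tilde T_L-y\,\tilde T_{i-1}\tilde U_{L-i}\big)\pmod4 .$$

Each bracket is the difference between the values at $\omega_i=1$ and $\omega_i=0$. For $2\le i\le L/2$, we have

$$\tilde T_{i-1}\tilde U_{L-i}=\tilde U_{L-1}+\tilde U_{L-2i+1},\qquad\tilde T_L=y\tilde U_{L-1}-2\tilde U_{L-2},$$

so the bracket is congruent to $y\tilde U_{L-2i+1}$ modulo $2$. These polynomials are monic of distinct degrees and hence linearly independent modulo $2$. Given the tail, $\varphi$ modulo $4$ therefore determines the head.

For (c), let one tail consist of $j$ copies of $(1,1,3,1,1,3,1,1)$ and the other of $j$ copies of $(1,1,3,1,3,1,1,1)$, each followed by ones. The sum $\sum_i\omega_i\omega_{i+1}$ is the same for both words, and so is $v_1$.

The chain contributes $2^{11}\sum_i\omega_i(\omega_{i-1}+\omega_{i+1})^2$ to $v_2$, where $\omega_0=\omega_{L+1}=0$. The last seven positions of a block contribute $92$ to this sum in the first tail and $100$ in the second. All other terms agree, so $v_2$ increases by $2^{14}j$. Subtracting the two instances of (8) gives

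$$(\lambda_{\omega'}-\lambda_\omega)\big(1+O(1/k)\big)=2^{14}jk^{-2}+O(k^{-2}).$$

This completes the proof of Proposition 5. ∎

## 4. Absence of cancellations

From now on $\delta$ is fixed, $N\to\infty$, and $k$ lies in one of the two ranges of Theorem 1(iii). All estimates are uniform in $k$, in $\omega$ and in $S\in\mathcal S_k(\lambda_\omega)$.

*Proof of Theorem 1(iii).* Call a word *good* if the numbers $p_S$, for $S\in\mathcal S_k(\lambda_\omega)$, are all positive, and the numbers $D_S$ are all non-zero and of one sign. For a good word, Lemma 4 and Proposition 5(a) show that the terms of the sum in (5) are non-zero and have a common argument.

For $\psi$ supported near $\lambda_\omega$ with $\psi(\lambda_\omega)\ne0$, the modulus of the Fourier transform of $\psi\rho$ is then asymptotic to a positive multiple of $t^{-\gamma_k}$. Hence $\psi\rho\notin H^{\gamma_k-1/2}$.

The subsections below show that, for some tail, at least half of the $2^{L/2-1}$ heads give good words. By Proposition 5(b) and $L>\epsilon k/2$, these give at least $2^{ck}$ distinct points of $I_k$, with $c=\epsilon/5$. ∎

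### 4.1 The matrix $\Sigma$

We have $|J_1(s)|\le|s|/2$ and $|J_0(s)|\le(1+c_1s^2)^{-1/4}$ for some $c_1>0$. Since $u_a=k^{-1/2}(1+O(1/k))$, any product of at least $k-2$ of the factors $J_0(2ru_a)$ tends to $e^{-r^2}$. For large $k$, it is bounded by $(1+c_2r^2)^{-3}$ with $c_2>0$. Dominated convergence gives

$$p_S\to\int_0^\infty2re^{-r^2}dr=1,\qquad k\Sigma_{ab}\to-\int_0^\infty2r^3e^{-r^2}dr=-1\quad(a\ne b).$$

Thus $p_S>0$ and $\|\Sigma-I+uu^T\|_F\to0$.

Put $k'=k/(k-1)$, $\lambda=\lambda_\omega$ and $\xi=\lambda+1$. Both $\Sigma$ and $S+I$ have trace $k$. On $u^\perp$ we can therefore write

$$\Sigma=k'I+E,\qquad\lambda-S=\xi-R,\tag{12}$$

where

$$\operatorname{Tr}E=0,\qquad\|E\|_F\to0,\qquad0<\operatorname{Tr}R<1,\qquad\|R\|\le192 .$$

### 4.2 Outside the bulk

Let $k\ge(2+\delta)\sqrt N$. We show that $D_S>0$, so that every word is good.

By (12), the eigenvalues $\alpha_1,\dots,\alpha_{k-1}$ of $(\xi-R)^{-1/2}\Sigma(\xi-R)^{-1/2}$ on $u^\perp$ satisfy $0<\alpha_i\le3/(2k)$. Moreover,

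$$D_S=\det(\xi-R)\,\Big(\prod_i(1-\alpha_i\partial)\,\mathrm{He}_n\Big)(\lambda),$$

and the determinant is positive. This settles the case $n=0$. For $n\ge1$ we use the barrier argument of Batson, Spielman and Srivastava [17].

Call $z$ a *barrier* for a monic real-rooted polynomial $P$ if $z$ exceeds all its roots and $f=P'/P$ satisfies $f(z)\le k/2$. For $z\ge2\sqrt n$, the Hermite recurrence gives $\mathrm{He}_{j+1}(z)/\mathrm{He}_j(z)\ge z/2$ for $j<n$, by induction. Hence $\mathrm{He}_n(z)>0$ and $\mathrm{He}_n'(z)/\mathrm{He}_n(z)\le2n/z\le z/2$. So $k-8$ is a barrier for $\mathrm{He}_n$.

Suppose that $z$ is a barrier for $P$ and that $0<\alpha\le3/(2k)$. On $[z,\infty)$, the function $f$ is positive, decreasing and convex, and $\alpha f\le3/4$. The polynomial $P-\alpha P'=P(1-\alpha f)$ is therefore positive there. It is monic, and it is real-rooted by Rolle's theorem applied to $e^{-z/\alpha}P(z)$. Its logarithmic derivative at $z'=z+4\alpha$ is

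$$f(z')-\frac{\alpha f'(z')}{1-\alpha f(z')}\le f(z')-4\alpha f'(z')\le f(z),$$

by convexity. So $z'$ is a barrier for $P-\alpha P'$.

After $k-1$ steps, the barrier has moved by less than $6$. It is thus still below $k-2<\lambda$, and $D_S>0$.

### 4.3 Inside the bulk

Let $\delta\sqrt N\le k\le(2-\delta)\sqrt N$. Here $D_S$ oscillates with $\lambda$, and we find its phase by a saddle-point calculation of Plancherel–Rotach type. Constants may now depend on $\delta$.

Define $\theta$ by $k=2\sqrt n\cos\theta$. It lies in a compact subset of $(0,\pi/2)$. Put $\zeta=\sqrt n\,e^{i\vartheta}$ and $\zeta_0=\sqrt n\,e^{i\theta}$. The generating function of the Hermite polynomials gives

$$D_S=\frac{n!}\pi\operatorname{Re}\int_0^\pi Q_S(\zeta)\,e^{(\lambda-k)\zeta}\,e^{\mathcal A(\vartheta)}\,d\vartheta,\qquad\mathcal A(\vartheta)=k\zeta-\tfrac12\zeta^2-n\log\zeta .$$

Direct calculation shows that

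$$\operatorname{Re}\big(\mathcal A(\vartheta)-\mathcal A(\theta)\big)=-n(\cos\vartheta-\cos\theta)^2,\qquad\mathcal A'(\theta)=0,\qquad\mathcal A''(\theta)=-2na,$$

where $a=-ie^{i\theta}\sin\theta$ has real part $\sin^2\theta>0$.

First let $|\vartheta-\theta|\le\theta/2$. Then $|\xi-k'\zeta|\ge\operatorname{Im}\zeta\ge c'\sqrt n$. By (12), the matrix $X=(R+\zeta E)/(\xi-k'\zeta)$ satisfies $\operatorname{Tr}X\to0$ and $\|X\|_F\to0$. Consequently,

$$Q_S(\zeta)=(\xi-k'\zeta)^{k-1}\det(I-X)=(\xi-k'\zeta)^{k-1}(1+o(1)).\tag{13}$$

On the rest of the half-circle, $|Q_S(\zeta)|\le(C\sqrt n)^{k-1}$. There the modulus of the integrand, relative to its value at $\theta$, is at most $e^{C\sqrt n-c'n}$, which is negligible.

Put $s=\sqrt n(\vartheta-\theta)$. On the first arc, the logarithm of $(\xi-k'\zeta)^{k-1}e^{(\lambda-k)\zeta}$ has first and second $\vartheta$-derivatives $O(\sqrt n)$. The integrand divided by its value at $\theta$ is therefore bounded by $Ce^{-c's^2+C|s|}$. For fixed $s$ it equals $e^{-as^2+\beta s}+o(1)$, where

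$$\beta(\lambda)=ie^{i\theta}\Big(\lambda-k-\frac k{\lambda+1-k'\zeta_0}\Big).$$

Both $\beta$ and $\beta'$ are bounded on $I_k$. Performing the Gaussian integral, we obtain

$$D_S=\operatorname{Re}\big[Z(\lambda)(1+o(1))\big],\qquad Z(\lambda)=C_{N,k}\,(\lambda+1-k'\zeta_0)^{k-1}\,e^{\lambda\zeta_0+\beta(\lambda)^2/(4a)},\tag{14}$$

with a complex constant $C_{N,k}\ne0$. The function $Z$ does not depend on $S$. On $I_k$ it satisfies $Z'/Z=\zeta_0+O(1)$, and $\operatorname{Im}\zeta_0=\frac12k\tan\theta$.

Choose $\tau=\tau(\delta)\in(0,\epsilon/32)$ so that $2^{13}\tau\tan\theta\le1$ throughout the range of $\theta$. Take the two tails of Proposition 5(c) with $j=\lfloor\tau k\rfloor$. For every head,

$$\arg Z(\lambda_{\omega'})-\arg Z(\lambda_\omega)=2^{13}\tau\tan\theta+o(1).$$

This difference is bounded away from $\pi\mathbb Z$. At least one of the two words therefore has $|\operatorname{Re}Z|\ge c'|Z|$, and by (14) that word is good. Hence one of the two tails gives a good word for at least half of the heads, as required.

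## 5. Conclusions

The comparison between the UME and the GUE made in [1] does not extend to their exact structure at finite $N$. The GUE has an entire mean density and a moment recurrence of order two. For large $N$, the UME density has between $2^{cN}$ and $2^{N^2/2}$ singular points. Every linear recurrence with polynomial coefficients for its even moments, or for the walk counts of [1], has order at least $2^{cN}$.

These results do not rule out asymptotic expansions in $1/N$. By Theorem 1(ii), the singularities that we have found in the bulk appear only in derivatives of order comparable to $N$.

Two questions remain open. Our lower bound does not cover the unit intervals within $o(\sqrt N)$ of the band centre or of the edges $\pm2\sqrt N$. We also do not know whether the total number of singular points is $2^{\Theta(N^2)}$. The construction of Section 3 uses only graphs of bounded degree, and there are too few of these to reach that order.

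## References

[1] C. H. Joyner, U. Smilansky and H. A. Weidenmüller, Spectral statistics of the uni-modular ensemble, arXiv:1703.09587.

[2] J. Harer and D. Zagier, The Euler characteristic of the moduli space of curves, *Invent. Math.* **85** (1986) 457.

[3] M. Ledoux, A recursion formula for the moments of the Gaussian orthogonal ensemble, *Ann. Inst. H. Poincaré Probab. Stat.* **45** (2009) 754.

[4] L. Lipshitz, The diagonal of a D-finite power series is D-finite, *J. Algebra* **113** (1988) 373.

[5] L. Van Hove, The occurrence of singularities in the elastic frequency distribution of a crystal, *Phys. Rev.* **89** (1953) 1189.

[6] A. J. Guttmann, Lattice Green's functions in all dimensions, *J. Phys. A* **43** (2010) 305205.

[7] B. Nasr and J.-M. Maillard, Lattice Green's function of the hyperkagome lattice: modular uniformization at level 30 from an orthogonal differential Galois group, arXiv:2608.28141.

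[8] W. Li, M. Magee, M. Sabri and J. Thomas, Eigenvalues of maximal abelian covers, arXiv:2508.17332.

[9] G. Berkolaiko, Nodal count of graph eigenfunctions via magnetic perturbation, arXiv:1110.5373.

[10] Y. Colin de Verdière, Magnetic interpretation of the nodal defect on graphs, arXiv:1201.1110.

[11] L. Alon and M. Goresky, Morse theory for discrete magnetic operators and nodal count distribution for graphs, arXiv:2212.00830.

[12] L. Alon, G. Berkolaiko and M. Goresky, Smooth critical points of eigenvalues on the torus of magnetic perturbations of graphs, preprint (2025).

[13] C. de Boor, Divided differences, *Surv. Approx. Theory* **1** (2005) 46.

[14] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd edn, Springer (1990).

[15] C. D. Godsil and I. Gutman, On the matching polynomial of a graph, in *Algebraic Methods in Graph Theory*, North-Holland (1981) 241.

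[16] A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem, *Ann. of Math.* **182** (2015) 327.

[17] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* **41** (2012) 1704.
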